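# Approximating Spanning Trees with Weighted Inner Nodes, One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Fleischer, Ge and Zhu proved that a minimum spanning tree with weighted inner nodes can be approximated within a factor of $2(H_n-1)$ in time $O(nm\log n)$, on connected graphs with $n\ge 3$ nodes, $m$ edges and positive weights. We give a short, self-contained proof of this theorem. Our algorithm buys one node at a time and returns an ordinary minimum spanning tree. Its analysis rests on one counting lemma and needs no decomposition into stars or spiders. Within the same time bound it achieves the smaller factor $1+\ln(n-2)$, and also the factor $2+\ln(\Delta-2)$ if the maximum degree $\Delta$ is at least 3. Edge weights may be zero, so both factors hold for the connected dominating set problem with positive node weights.

**Keywords:** Minimum spanning tree, connected dominating set, approximation algorithm, relative greedy algorithm

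## 1 Introduction

### 1.1 Problem Statement

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge3$ nodes, $m$ edges and maximum degree $\Delta$. Each edge $e$ has a weight $w(e)\ge0$ and each node $v$ has a weight $w(v)>0$. Weights extend to sets by summation. We identify a spanning tree $T$ with its edge set and write $I_T$ for its set of *inner* (non-leaf) nodes. The *minimum spanning tree with weighted inner nodes* problem (MSTI) asks for a spanning tree that minimizes
$$sti(T)=w(T)+w(I_T).$$
We denote the minimum by $OPT$. Arithmetic operations on weights take unit time.

When all edge weights vanish, MSTI is the *weighted connected dominating set* problem. Indeed, every $I_T$ is a connected dominating set, and every connected dominating set contains some $I_T$: span the set and attach the other nodes as leaves. Hence no polynomial algorithm achieves a factor of $(1-\epsilon)\ln n$, for any $\epsilon>0$, unless $NP\subseteq DTIME(n^{O(\log\log n)})$ [2, 3].

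### 1.2 Our Results

The main theorem of Li et al. [6, Theorem 7] states that a $2(H_n-1)$-approximation for MSTI can be computed in time $O(nm\log n)$, where $H_n=1+\frac12+\dots+\frac1n$. Their algorithm grows a forest by merging *treestars*, following the spider method of Klein and Ravi [5]. Their proof needs a normal form for the best treestar, a partition of trees into stars, and a case analysis showing that the optimal cost of completing the forest never increases.

We prove the theorem with a different algorithm, for which none of these steps is needed. Its whole state is a set of nodes, and we compare this set directly with one fixed optimal tree. The resulting factor is $1+\ln(n-2)$, which is at most $2(H_n-1)$ for every $n\ge3$ and matches the lower bound to first order. For $\Delta\ge3$ the same calculation gives $2+\ln(\Delta-2)$. For weighted connected dominating set, the best earlier factors we know of are $(1.35+\epsilon)\ln n$, by Guha and Khuller [4], and $2H_\Delta$, by Zhou et al. [10]. We do not treat the metric results of [6].

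Several ingredients come from earlier work.

- Moving node weights onto the incident edges is the idea of the $(\Delta-1)$-approximation in [6, Section 6]. That algorithm is our starting point.
- The selection rule and the integral that bounds its cost are those of Zelikovsky's relative greedy method [9]. Nutov and Shalom [7, Theorem 4] give a general form of this estimate. Caragiannis, Flammini and Moscardelli [1] improve a minimum spanning tree greedily in a similar way for energy-efficient broadcasting.
- For zero edge weights and unit node weights, our potential equals, up to an additive constant, the one with which Ruan et al. [8] obtained the factor $2+\ln\Delta$ for unweighted connected dominating set.

Our contribution is the weighted potential and the counting argument of Lemma 1. The only outside result used in the proofs is the correctness of Kruskal's algorithm, which has the following standard consequence.

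**Fact 1.** *In a connected graph with nonnegative edge costs, let $k(t)$ be the number of components of the spanning subgraph formed by the edges of cost at most $t$. Then a minimum spanning tree costs $\int_0^\infty (k(t)-1)\,dt$.*

*Proof.* For every $t\ge 0$, Kruskal's algorithm selects exactly $k(t)-1$ edges of cost greater than $t$. Integrate over $t$. □

Section 2 describes the algorithm, bounds its running time and proves the main theorem. Section 3 derives the bound in terms of $\Delta$, and Section 4 concludes.

## 2 A $(1+\ln(n-2))$-Approximation for the General MSTI

The algorithm maintains a set $S\subseteq V$ of *bought* nodes. Put $w_S(v)=0$ for $v\in S$ and $w_S(v)=w(v)$ otherwise. Give each edge $uv$ the cost
$$c_S(uv)=w(uv)+w_S(u)+w_S(v).$$
Let $T_S$ be a minimum spanning tree for $c_S$, and let $M(S)$ be its cost. A tree pays $w_S(v)$ once for each edge at $v$. We refund one of these payments at every node and define the *potential*
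$$f(S)=M(S)-w_S(V)=\min_T\Big\{w(T)+\sum_{v\in V}(\deg_T(v)-1)\,w_S(v)\Big\}.\tag{1}$$
The minimum ranges over all spanning trees and is attained by $T_S$. Every inner node of $T_S$ either lies in $S$ or contributes at least its weight to the sum in (1). Therefore
$$sti(T_S)\le f(S)+w(S).\tag{2}$$

Write $S+v$ for $S\cup\{v\}$. The *gain* of a node $v$ is $g_S(v)=f(S)-f(S+v)$, and its *relative gain* is $g_S(v)/w(v)$. We buy nodes for as long as this lowers the right side of (2).

**Greedy-Msti**$(G)$

```
S = ∅
while some node v has g_S(v) > w(v)
    add to S a node v maximizing g_S(v)/w(v)
return T_S
```

### 2.1 Computing a Node of Maximum Relative Gain

Fix $S$. For $t\ge0$, let $G_t$ be the spanning subgraph formed by the edges $e$ with $c_S(e)\le t$. A node $v$ *touches* a component $K$ of $G_t$ if $v\in K$, or if $v$ has a neighbor $u\in K$ with $w(vu)+w_S(u)\le t$. Let $a_v(t)$ be the number of components that $v$ touches besides its own.

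Buying $v$ sets the cost of each edge $vu$ to $w(vu)+w_S(u)$ and changes no other cost. It therefore merges exactly $a_v(t)$ components of $G_t$ into the component of $v$. By (1) and Fact 1,
$$g_S(v)+w_S(v)=M(S)-M(S+v)=\int_0^\infty a_v(t)\,dt.\tag{3}$$

**Theorem 1.** *Greedy-Msti can be implemented in time $O(nm\log n)$.*

*Proof.* Bought nodes have gain zero, so there are at most $n$ iterations. It suffices to evaluate the integrals (3) for all nodes in time $O(m\log n)$.

We run Kruskal's algorithm and keep, for each component, a list of the nodes that touch it. Initially the list of $\{v\}$ contains only $v$. We process the following $3m$ events in order of increasing $t$.

- For adjacent $v$ and $u$, at time $w(vu)+w_S(u)$, insert $v$ into the list of the component of $u$, unless it is already there.
- For an edge $uv$, at time $c_S(uv)$, merge the components of $u$ and $v$ if they differ. Relabel the nodes of the component with fewer nodes, and move its list entries to the other list, discarding duplicates.

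After the events up to time $t$, node $v$ is on $a_v(t)+1$ lists. At the start and at the end it is on one list. So its integral is the sum of the times at which an entry $v$ is discarded, minus the sum of the times at which one is inserted.

A table indexed by nodes and component labels tests membership in constant time. It is initialized once, in time $O(n^2)\subseteq O(nm)$, and is cleared after each run by scanning the last list. A run creates at most $n+2m$ entries. A node is relabeled, or an entry moved, only when its component at least doubles in size, and thus at most $\log_2 n$ times. With sorting, a run takes time $O(m\log n)$. □

### 2.2 Analysis of the Approximation Factor

The following lemma shows that some node has a large gain whenever the potential is large.

**Lemma 1.** *For every set $S\subseteq V$, spanning tree $T$ and node $r\in I_T$,*
$$\sum_{v\in I_T}g_S(v)\ \ge\ f(S)-sti(T)+w(r).$$

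*Proof.* Root $T$ at $r$. Every node $u\ne r$ has a parent $p(u)\in I_T$. Put $d(u)=w(p(u)u)+w_S(u)$.

Fix $t\ge0$, and let $k(t)$ be the number of components of $G_t$. In each component $K$ that does not contain $r$, choose a node $u$ of least depth in $T$. Then $p(u)\notin K$. So either $K$ is counted by $a_{p(u)}(t)$, or $d(u)>t$. Distinct components give distinct nodes $u$, and hence
$$k(t)-1\ \le\ \sum_{v\in I_T}a_v(t)+\big|\{u\ne r: d(u)>t\}\big|.$$
We integrate over $t$, using Fact 1 and (3). The last term integrates to $\sum_{u\neq r}d(u)=w(T)+w_S(V)-w_S(r)$. Thus
$$M(S)\le\sum_{v\in I_T}g_S(v)+w_S(I_T)+w(T)+w_S(V)-w_S(r).$$
Subtract $w_S(V)$ from both sides and use $w_S(I_T\setminus\{r\})\le w(I_T)-w(r)$. □

**Theorem 2.** *In time $O(nm\log n)$, Greedy-Msti computes a spanning tree $T$ with*
$$sti(T)\le\big(1+\ln(n-2)\big)\,OPT\le 2(H_n-1)\,OPT.$$

*Proof.* The time bound is Theorem 1. Let $T^*$ be an optimal tree, let $r$ be its heaviest inner node, and put
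$$W=w(I_{T^*}),\qquad x(S)=f(S)-OPT+w(r).$$
By Lemma 1 and averaging over $I_{T^*}$, some node has relative gain at least $x(S)/W$. This has two consequences.

First, the final set $S$ satisfies $x(S)\le W$, since otherwise the loop would continue.

Second, suppose that an iteration buys $v$ and lowers $x(S)$ from $x$ to $x'$. Then $(x-x')/w(v)\ge\max\{1,x/W\}$, so
$$w(v)\le\frac{W\,(x-x')}{\max\{W,x\}}\le\int_{x'}^{x}\frac{W\,dz}{\max\{W,z\}}.$$

Now let $X$ be any number with $X\ge\max\{W,x(\emptyset)\}$. Summing over the iterations gives, for the final set $S$,
$$w(S)\le\int_{x(S)}^{X}\frac{W\,dz}{\max\{W,z\}}=W-x(S)+W\ln\frac XW.$$
Together with (2), this yields
$$sti(T_S)\le OPT+W-w(r)+W\ln\frac XW.\tag{4}$$

We may take $X=(n-2)\,w(r)$. Indeed, the numbers $\deg_{T^*}(v)-1$, for $v\in I_{T^*}$, are positive integers with sum $n-2$. Hence $W\le X$, and using $T^*$ in (1) gives
$$x(\emptyset)\le w(T^*)+X-OPT+w(r)=X-W+w(r)\le X.$$
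Since $\ln y\le y-1$, we have $W\ln(w(r)/W)\le w(r)-W$. So (4) becomes
$$sti(T_S)\le OPT+W\ln(n-2)\le\big(1+\ln(n-2)\big)\,OPT.$$

Finally, $H_n-\frac32\ge\int_3^{n+1}\frac{dz}{z}=\ln\frac{n+1}{3}$, and $(n+1)^2-9(n-2)=n^2-7n+19>0$. Therefore
$$2(H_n-1)\ge1+\ln\frac{(n+1)^2}{9}\ge1+\ln(n-2).\qquad\square$$

## 3 A $(2+\ln(\Delta-2))$-Approximation

A different choice of $X$ in (4) removes the dependence on $n$.

**Theorem 3.** *If $\Delta\ge3$, then Greedy-Msti is a $(2+\ln(\Delta-2))$-approximation algorithm for MSTI.*

*Proof.* We keep the notation of the previous proof. Using $T^*$ in (1) gives $f(\emptyset)\le w(T^*)+(\Delta-1)W$. So we may take $X=(\Delta-2)W+w(r)$. With $y=w(r)/W$,
$$\ln\frac XW=\ln(\Delta-2+y)\le\ln(\Delta-2)+y.$$
Now (4) gives $sti(T_S)\le OPT+W+W\ln(\Delta-2)$, and $W\le OPT$. □

This factor is never larger than the factor $\Delta-1$ of [6, Theorem 8].

## 4 Conclusion

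A greedy choice of single nodes, guided by the cost of an ordinary minimum spanning tree, proves the $2(H_n-1)$-approximation theorem for MSTI with its original running time. The structural part of the proof is one observation: in a rooted spanning tree, every nonempty set of nodes that avoids the root has a member whose parent lies outside the set. The argument gives the factors $1+\ln(n-2)$ and, for $\Delta\ge3$, $2+\ln(\Delta-2)$. With zero edge weights, the inner nodes of the output form a connected dominating set whose weight is within the same factors of the optimum.
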